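# Controllability of Quantum Systems on an Infinite Ladder of Equally Spaced Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which couplings, besides those with $SU(1,1)$ dynamical symmetry, prevent full control of a quantum system with simple energy levels $0,1,2,\dots$. The interaction Hamiltonians are Hermitian matrices with square summable columns, and the total Hamiltonians are assumed essentially self-adjoint on finite superpositions of levels. It is proved that the propagators are strongly dense in the unitary group, up to phase, if and only if the system lies outside five explicit classes. These are direct sums, noninteracting tensor products, the discrete series of $SU(1,1)$, quadratic Hamiltonians of one boson, and free fermions carried by the binary digits of the level number. When all neighbouring levels are coupled, only the $SU(1,1)$ and boson classes remain.

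## I. Introduction

For a quantum system with finitely many levels, controllability is decided by a Lie algebra. For infinitely many levels, the usual tests [1–4] are only sufficient. They rely on nonresonant transitions or on finite blocks of levels that can be decoupled. Equally spaced levels are the hardest case for such tests, since every transition frequency occurs infinitely often. The harmonic oscillator in a uniform field is indeed uncontrollable [5].

Wu, Li, Zhang and Tarn [6] characterized controllability on the group $SU(1,1)$. Their first example is the Hamiltonian $\omega_0K_z+u(t)K_x$ in the discrete series $\mathscr D^+(k)$, an equally spaced ladder with neighbouring levels coupled. It connects any two coherent states, but it never leaves the coherent states. The aim of this article is to find out how exceptional that behaviour is. If the drift $K_z$ is kept and the couplings are arbitrary, which systems fail to be controllable on the whole Hilbert space?

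After a shift and rescaling of the energy, the system is
$$
i\dot\psi(t)=\Big[N+\sum_{l=1}^r u_l(t)H_l\Big]\psi(t),\qquad Ne_m=me_m\quad(m=0,1,2,\dots).\tag{1}
$$
Under the domain assumptions of Section II, we list all its uncontrollable cases. No band structure or boundedness is required of the $H_l$.

The closest earlier work is that of Fu, Schirmer and Solomon [7] on finite ladders with nearest-neighbour coupling. They gave a sufficient condition in terms of the second differences of the squared couplings, and showed that constant second differences give a four dimensional Lie algebra. Symmetry obstructions in finite dimension were analysed in [8]. In infinite dimension, a recent criterion without gap conditions treats controls of rank one [9]. Finite dimensionality of the dynamical Lie algebra has been characterized for classes of bosonic systems [10], but this does not decide controllability: the fermionic exception found below has an infinite dimensional algebra. To our knowledge, the uncontrollable cases of (1) had not been determined even for one tridiagonal coupling.

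Section II sets up the problem and describes the five exceptional classes. Section III attaches a Lie algebra with a root decomposition to the system and proves the criterion, Theorem III.14. Section IV returns to $SU(1,1)$ and to nearest-neighbour couplings. Examples follow in Section V and conclusions in Section VI. An arithmetic lemma is proved in the Appendix.

## II. Preliminaries

### A. Quantum Control Systems on the Ladder

Let $\mathcal H=\ell^2(\mathbb N_0)$, and let $V$ be the space of finite linear combinations of the basis vectors $e_m$. The following assumptions are in force unless stated otherwise.

1. Each $H_l:V\to\mathcal H$ is symmetric, that is, a Hermitian matrix with square summable columns.
2. The controls are piecewise constant, with values in a set $\mathcal U\subset\mathbb R^r$ that contains $0$ and spans $\mathbb R^r$.
3. For each $u\in\mathcal U$, the operator $H(u)=N+\sum_l u_lH_l$ is essentially self-adjoint on $V$.

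Three families of operators will appear. For $k>0$, the discrete series $\mathscr D^+(k)$ of $su(1,1)$ is given by
$$
K_z=N+k,\qquad K_+e_m=\sqrt{(m+1)(m+2k)}\,e_{m+1},\qquad K_-=K_+^\dagger,\qquad K_\pm=K_x\pm iK_y .
$$
The boson creation operator is $a^\dagger e_m=\sqrt{m+1}\,e_{m+1}$. Finally, write $m=\sum_{j\ge0}m_j2^j$ in binary. The Jordan–Wigner fermions and their parity are
$$
c_j^\dagger e_m=(1-m_j)(-1)^{m_0+\dots+m_{j-1}}e_{m+2^j},\qquad \Pi e_m=(-1)^{\sum_j m_j}e_m .
$$

**Definition 1:** System (1) is *exceptional* if, after multiplying the $e_m$ by suitable phases, it belongs to one of the following classes.

- **(R)** The levels split into two nonempty sets that no $H_l$ couples.
- **(T)** There are sets $A,B\subset\mathbb N_0$, with at least two elements each, such that every level is uniquely $p+q$ with $p\in A$ and $q\in B$. Under the identification $e_{p+q}=e_p\otimes e_q$, every $H_l$ has the form $H_l'\otimes I+I\otimes H_l''$.
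- **(S)** For some $k>0$, every $H_l$ is a real combination of $I,K_x,K_y,K_z$.
- **(B)** Every $H_l$ is a polynomial of degree at most two in $a,a^\dagger$.
- **(F)** Every $H_l$ is a possibly infinite linear combination of
$$I,\quad \Pi,\quad c_j,\quad c_j^\dagger,\quad \Pi c_j,\quad \Pi c_j^\dagger,\quad c_ic_j,\quad c_i^\dagger c_j,\quad c_i^\dagger c_j^\dagger .$$

In (F), each matrix entry is a finite sum.

### B. Controllability and the Reachable Set

Consider the reachable propagators, with a free global phase:
$$e^{i\theta}e^{-it_nH(u_n)}\cdots e^{-it_1H(u_1)},\qquad t_j\ge0,\quad u_j\in\mathcal U .$$
Let $\mathcal G$ be their closure in the unitary group $U(\mathcal H)$ for the strong topology. It is a closed semigroup. Since $e^{-itN}$ is periodic, $\mathcal G$ contains $e^{i\phi N}$ for every real $\phi$.

**Definition 2:** System (1) is *controllable* if $\mathcal G=U(\mathcal H)$. It is *state controllable* if $\mathcal Ge_0$ is dense in the unit sphere.

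We attach three objects to $\mathcal G$.

1. The cone $\mathcal T$ consists of the maps $M:V\to\mathcal H$ for which there are $g_n\in\mathcal G$ with $n(g_n-I)\psi\to M\psi$ for all $\psi\in V$. Such an $M$ is skew-symmetric, and $g_n\to I$ strongly. Multiplying sequences shows that $\mathcal T$ is closed under sums, and reindexing gives positive multiples. A diagonal argument shows that it is closed under pointwise limits on $V$.

2. The space $\mathfrak h$ consists of the real diagonal matrices $D$ with $e^{itD}\in\mathcal G$ for all real $t$. It is a closed subspace of $\mathbb R^{\mathbb N_0}$ containing $I$ and $N$. The *weights* are the functionals $\varepsilon_m(D)=D_{mm}$, and $P$ is the set of weights. The *height* of $\lambda\in\mathfrak h^*$ is $\operatorname{ht}\lambda=\lambda(N)$. Height is a bijection from $P$ onto $\mathbb N_0$, and we write $e_\lambda$ for $e_{\operatorname{ht}\lambda}$.

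3. The *component* $M_\alpha$ of a matrix $M$ keeps the entries $(m',m)$ with $\varepsilon_{m'}-\varepsilon_m=\alpha$. It is a weighted shift by $\operatorname{ht}\alpha$, so it preserves $V$. For $\alpha\ne0$ put
$$\mathcal L_\alpha=\{X=X_\alpha:\ zX-\bar zX^\dagger\in\mathcal T\ \text{for all }z\in\mathbb C\}.$$
Let $\mathcal L_0=\mathfrak h+i\mathfrak h$ and $\mathcal L=\bigoplus_\alpha\mathcal L_\alpha$. For $\alpha\ne0$, a nonzero $X\in\mathcal L_\alpha$ is a *root vector* with *root* $\alpha$. The set of roots is $\Delta=-\Delta$.

Two standard facts will be used.

*Trotter's theorem* [11, Ch. 1, Thm. 6.5]. Let $M$ be essentially skew-adjoint on $V$, and let contractions $g_n$ satisfy $n(g_n-I)\psi\to M\psi$ on $V$. Then $g_n^{\lfloor nt\rfloor}\to e^{tM}$ strongly for $t\ge0$.

*Jacobi matrices* [12]. A Hermitian tridiagonal matrix with off-diagonal entries $b_m\ne0$ is essentially self-adjoint on $V$ if $\sum1/|b_m|=\infty$ (Carleman's test). If it is not essentially self-adjoint, all its self-adjoint extensions have discrete spectrum.

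## III. Controllability

### A. Properties of the Lie Algebra $\mathcal L$

The first lemma uses random conjugations, in the spirit of random decoupling [13].

**Lemma III.1.** *Let $g_n\in\mathcal G$ and $k_n\to\infty$. Suppose that $k_n(\langle e_m,g_ne_m\rangle-1)\to id_m$, with $d_m$ real, for every $m$. Then $D=\operatorname{diag}(d_m)\in\mathfrak h$.*

*Proof:* Fix $t\ge0$. Let $W_n\in\mathcal G$ be a product of $\lfloor tk_n\rfloor$ factors $e^{i\phi N}g_ne^{-i\phi N}$ with independent uniform angles $\phi$. The mean of each factor is the diagonal part of $g_n$. Hence
$$
\mathbb E\|W_ne_m-e^{itd_m}e_m\|^2=2-2\operatorname{Re}\Big(e^{-itd_m}\langle e_m,g_ne_m\rangle^{\lfloor tk_n\rfloor}\Big)\to0 .
$$
Summing over any finite set of levels shows that $e^{itD}\in\mathcal G$. The diagonal unitaries form a compact group, and a closed subsemigroup of a compact group is a group. So $e^{-itD}\in\mathcal G$ as well. $\square$

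**Lemma III.2.** *All components of an element of $\mathcal T$ lie in $\mathcal L$, and so do all components of each $H_l$. Moreover, $\mathcal G$ is a group.*

*Proof:* Let $M\in\mathcal T$. Its diagonal part $M_0$ lies in $i\mathfrak h$ by Lemma III.1, so $-M_0\in\mathcal T$.

By Baire's theorem, some $D\in\mathfrak h$ separates the countably many distinct differences of weights. Let $\alpha\neq0$ be such a difference and let $|z|\le\frac12$. The averages
$$
\frac1T\int_0^T\big(1+2\operatorname{Re}(ze^{-is\alpha(D)})\big)\,e^{isD}Me^{-isD}\,ds
$$
lie in $\mathcal T$, because the scalar factor is nonnegative. By dominated convergence in each column, they tend on $V$ to $M_0+zM_\alpha-\bar zM_\alpha^\dagger$. Adding $-M_0$ and rescaling gives $M_\alpha\in\mathcal L_\alpha$.

This applies to $M=-iH(u)$, and each $H_l$ is a real combination of the $H(u)$. Also, $-M$ is a pointwise limit of finite sums $-M_0-\sum(M_\alpha-M_\alpha^\dagger)$, with $\operatorname{ht}\alpha>0$. Thus $iH(u)\in\mathcal T$. Trotter's theorem gives $e^{itH(u)}\in\mathcal G$ for $t\ge0$, so $\mathcal G$ is a group. $\square$

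**Lemma III.3.** *For every root vector $X$, the diagonal matrix $h_X=[X^\dagger,X]$ lies in $\mathfrak h$.*

*Proof:* Let $g_n=I+s_n$ and $g_n'=I+s_n'$ be sequences defining $M=X-X^\dagger$ and $M'=i(X+X^\dagger)$ as elements of $\mathcal T$. For a basis vector $e$,
$$
\langle e,g_n^{-1}g_n'^{-1}g_ng_n'e\rangle-1=\langle s_n^\dagger g_n'g_ne,\,s_n'e\rangle-\langle s_n'^\dagger g_n'g_ne,\,s_ne\rangle .\tag{2}
$$
We have $ns_n^\dagger e=-g_n^{-1}ns_ne\to-Me$. Also $s_n^\dagger\to0$ strongly, while $n(g_n'g_n-I)e$ converges. Hence $ns_n^\dagger g_n'g_ne\to-Me$, and likewise $ns_n'^\dagger g_n'g_ne\to-M'e$.

So $n^2$ times (2) tends to $\langle e,[M,M']e\rangle=-2i\langle e,h_Xe\rangle$. Apply Lemma III.1. $\square$

Let $X\in\mathcal L_\alpha$ be a root vector. Link $\mu$ to $\mu+\alpha$ whenever $Xe_\mu\ne0$. This divides $P$ into progressions, the *$X$-strings*. A string is *trivial* if it has one element. The operators $X$ and $X^\dagger$ have the same strings, so suppose $\operatorname{ht}\alpha>0$. Summing
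$$\|Xe_\mu\|^2-\|X^\dagger e_\mu\|^2=\mu(h_X)$$
along a string with lowest weight $\lambda$ gives
$$
\|Xe_{\lambda+n\alpha}\|^2=(n+1)\Big(\lambda(h_X)+\frac n2\,\alpha(h_X)\Big)\tag{3}
$$
whenever $\lambda+n\alpha$ belongs to that string.

**Definition 3:** A root vector $X\in\mathcal L_\alpha$ is *compact* if $\alpha(h_X)<0$, and *noncompact* otherwise. The *coroot* of a compact $X$ is $X^\vee=2h_X/\alpha(h_X)$.

Formula (3) describes both cases.

- If $X$ is noncompact, every nontrivial string is infinite. For $\operatorname{ht}\alpha>0$, the matrix $h_X$ is positive on the nontrivial strings and zero on the trivial ones.
- If $X$ is compact, every string is finite. On a string of $p+1$ weights, $X^\vee$ takes the values $-p,-p+2,\dots,p$. The reflection $s_X(\lambda)=\lambda-\lambda(X^\vee)\alpha$ therefore preserves $P$.

**Lemma III.4.** *For each root vector $X$ and each $z\in\mathbb C$, we have $\exp(zX-\bar zX^\dagger)\in\mathcal G$. The space $\mathcal L$ is a Lie algebra of operators on $V$, closed under adjoints.*

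*Proof:* By (3), $i(zX-\bar zX^\dagger)$ is a direct sum of finite matrices and of Jacobi matrices with entries $O(n)$. Carleman's test and Trotter's theorem give the first claim.

Let $X\in\mathcal L_\alpha$ and $Y\in\mathcal L_\beta$ be root vectors. If $\alpha+\beta=0$, then $[X,Y]\in\mathcal L_0$ by Lemma III.3 and polarization. Otherwise put $M=X-X^\dagger$ and $M'=Y-Y^\dagger$. They preserve $V$, so Taylor's formula and unitarity give
$$e^{sM}e^{sM'}e^{-sM}e^{-sM'}\psi=\psi+s^2[M,M']\psi+O(s^3),\qquad\psi\in V .$$
Thus $[M,M']\in\mathcal T$. Its $(\alpha+\beta)$-component is $[X,Y]$, and Lemma III.2 applies. Finally, $[D,X]=\alpha(D)X$ for $D\in\mathfrak h$. $\square$

Call two weights *adjacent* if some root vector links them. **Until the end of Subsection III C we assume that the system is not in class (R).** By Lemma III.2, $P$ is then connected under adjacency.

The weights have distinct nonnegative heights. This has two consequences.

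- **(P1)** $P$ contains no nonconstant arithmetic progression that is infinite in both directions.
- **(P2)** Let $\alpha,\beta$ be nonparallel roots and $L=\max(|\operatorname{ht}\alpha|,|\operatorname{ht}\beta|)$. Then $P$ contains no set $\{\lambda+i\alpha+j\beta:0\le i,j\le L\}$.

For (P2), note that two points of such a set differ by $(\operatorname{ht}\beta)\alpha-(\operatorname{ht}\alpha)\beta$, which is nonzero and has height zero.

**Lemma III.5.** *Let $X\in\mathcal L_\alpha$ and $Y\in\mathcal L_\beta$ be root vectors with nonparallel roots. If $Y$ is compact and $\alpha(Y^\vee)\ne0$, then the $X$-strings have bounded length.*

*Proof:* Along an $X$-string, the values of $Y^\vee$ form a progression with difference $\alpha(Y^\vee)$. A long enough string contains $L+1$ consecutive weights whose values are all at least $L$, or all at most $-L$. The $Y$-strings through these weights contain a set forbidden by (P2). $\square$

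**Lemma III.6.** *Let $Y\in\mathcal L_\beta$ and $Z\in\mathcal L_\gamma$ be compact, with $\gamma(Y^\vee)=\beta(Z^\vee)=2$. Then $\beta=\gamma$ and $Y^\vee=Z^\vee$.*

*Proof:* Both coroots vanish on $\eta=\gamma-\beta$. Let $w=s_Zs_Y$, a bijection of $P$. For $\lambda\in P$ put $y=\lambda(Y^\vee)$ and $z=\lambda(Z^\vee)$. Then
$$
w\lambda=\lambda+(y-z)\beta+(2y-z)\eta,\qquad (w^n\lambda)(Y^\vee)=y+2n(y-z)\quad(n\in\mathbb Z).
$$
If $\eta=0$, then $w^n\lambda=\lambda+n(y-z)\beta$, and (P1) gives $y=z$. If $\eta\ne0$, the roots are not parallel, so $Y^\vee$ is bounded on $P$ by Lemma III.5. Again $y=z$.

Hence $Y^\vee=Z^\vee$ and $w^n\lambda=\lambda+ny\eta$. Some weight has $y\ne0$, so (P1) forces $\eta=0$. $\square$

**Lemma III.7.** *Suppose that $\Delta$ is the disjoint union of nonempty sets $\Delta_i=-\Delta_i$, $i=1,2$, with $[\mathcal L_\alpha,\mathcal L_\beta]=0$ for $\alpha\in\Delta_1$ and $\beta\in\Delta_2$. Then the system is in class* (T).

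*Proof:* Let $\mathcal A_i$ be the unital associative algebra generated by the root vectors with roots in $\Delta_i$. The two algebras commute and are closed under adjoints. For $x\in\mathcal A_1$ and $y\in\mathcal A_2$,
$$\langle e_0,xye_0\rangle=\langle e_0,xe_0\rangle\langle e_0,ye_0\rangle .$$
It suffices to check this for products of root vectors. If $x$ or $y$ lowers the level, it kills $e_0$ and both sides vanish. If neither lowers the level and one raises it, both sides vanish too. In the remaining case, $e_0$ is an eigenvector of both.

So $xe_0\otimes ye_0\mapsto xye_0$ is an isometry from $\mathcal A_1e_0\otimes\mathcal A_2e_0$ into $V$. It is onto by connectedness. The two factors are spanned by basis vectors $e_p$, $p\in A$, and $e_q$, $q\in B$. The isometry sends $e_p\otimes e_q$ to a phase times $e_{p+q}$, and $\varepsilon_{p+q}=\varepsilon_p+\varepsilon_q-\varepsilon_0$.

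Each root vector acts on one factor, so both factors have dimension at least two. Each element of $\mathfrak h$ has the form $D'\otimes I+I\otimes D''$. Summing the components of $H_l$ gives (T). $\square$

**Lemma III.8.** *Let $\alpha$ be a root. Suppose that every root vector $Y$ whose root is not parallel to $\alpha$ is compact and has $\alpha(Y^\vee)=0$. Then the system is in class* (T)*, or $P$ lies on one line parallel to $\alpha$.*

*Proof:* Let $X$ have root $\alpha'$ parallel to $\alpha$, and let $Y$ have root $\beta$ not parallel to $\alpha$. If $Z=[X,Y]\ne0$, its root $\beta+\alpha'$ is not parallel to $\alpha$ either. Lemma III.6 then applies to $Y$ and $Z$ and gives $\alpha'=0$, which is false. So $[X,Y]=0$.

Either Lemma III.7 applies, or all roots are parallel to $\alpha$. In the second case, connectedness puts $P$ on one line. $\square$

### B. Controllability for the Noncompact Case

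**Lemma III.9.** *If there is a noncompact root vector and the system is not in class* (T)*, then $\mathfrak h=\operatorname{span}\{I,N\}$ and every root vector is noncompact.*

*Proof:* Let $X\in\mathcal L_\alpha$ be noncompact, with $\operatorname{ht}\alpha>0$. No compact root vector has root parallel to $\alpha$, since its reflection would send an infinite $X$-string to negative heights. Lemma III.5 therefore gives
$$\alpha(Y^\vee)=0\quad\text{for every compact }Y.\tag{4}$$

Each nontrivial $X$-string contains all large heights in one residue class modulo $\operatorname{ht}\alpha$, so there are finitely many such strings. Call their weights *active*. Recall that $h_X$ is positive on active weights and zero on the others.

*Every inactive weight is adjacent to an active one.* Suppose that $Y$ links an inactive $\mu$ to an active $\lambda$, and that $Z$ links an inactive $\mu'$ to $\mu$. Then $YZe_{\mu'}\ne0$. So either $[Y,Z]$ links $\mu'$ to $\lambda$, or $Y$ links $\mu'$ to $\mu'+\lambda-\mu$. The latter weight is active, because $h_X$ is positive there. The claim follows by induction along a path to an active weight.

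*Every inactive weight lies on the line of a nontrivial $X$-string.* Let $Y$ link an inactive $\mu$ to an active $\lambda$, and put $Y_n=(\operatorname{ad}X)^nY$. Since $Xe_\mu=0$, we have $Y_ne_\mu=X^nYe_\mu\ne0$. The root $\beta_n=\lambda+n\alpha-\mu$ satisfies $\beta_n(h_X)>0$. Choose $n$ so that $\operatorname{ht}\beta_n$ exceeds the lowest height of every nontrivial $X$-string.

Suppose that $Y_n$ is compact. The top $\nu$ of the $Y_n$-string through $\mu$ is active and has $\nu(Y_n^\vee)>0$. By (4), the lowest weight $\nu_0$ of the $X$-string through $\nu$ also has $\nu_0(Y_n^\vee)>0$. Then $\nu_0-\beta_n$ is a weight of negative height, which is impossible.

So $Y_n$ is noncompact. Put $\lambda'=\lambda+n\alpha$. Both $\lambda'+(\operatorname{ht}\alpha)\beta_n$ and $\lambda'+(\operatorname{ht}\beta_n)\alpha$ are weights, and their heights agree. Hence $\beta_n$ is parallel to $\alpha$, which proves the claim.

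Thus $P$ lies on finitely many lines parallel to $\alpha$. A root vector in any other direction has finite strings and is compact. By (4) and Lemma III.8, $P$ lies on a single line. So all roots are parallel to $\alpha$, all root vectors are noncompact, and $D_{mm}$ is affine in $m$ for each $D\in\mathfrak h$. $\square$

**Theorem III.10.** *A system outside classes* (R) *and* (T) *that has a noncompact root vector is in class* (S) *or* (B).

*Proof:* By Lemma III.9, roots can be identified with their heights. Let $0\ne X\in\mathcal L_j$ with $j>0$. The diagonal of $h_X$ is affine, nonnegative and nonzero, so it is positive for $m\ge1$. Hence $Xe_m\ne0$ for all $m\ge1$. In particular $\dim\mathcal L_j\le1$.

Let $0\neq Y\in\mathcal L_{j'}$ with $j'>j$, and let $m$ be least with $Ye_m\ne0$. Then
$$[X^\dagger,Y]e_m=X^\dagger Ye_m\ne0 .\tag{5}$$
So the positive roots are closed under positive differences. Their greatest common divisor is $1$ by connectedness. Hence they form an initial segment of $1,2,3,\dots$.

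Choose $0\ne E\in\mathcal L_1$ and write $h_E=\sigma+2\tau N$, where $\sigma,\tau\ge0$. After a change of phases,
$$Ee_m=\sqrt{w_m}\,e_{m+1},\qquad w_m=(m+1)(\sigma+\tau m).$$
Some root vector does not kill $e_0$. Repeated use of (5) with $X=E$ then shows that $Ee_0\ne0$, so $\sigma>0$. After scaling, $E=K_+$ with $2k=\sigma/\tau$ if $\tau>0$, and $E=a^\dagger$ if $\tau=0$. If $\mathcal L_2=0$, Lemma III.2 finishes the proof.

Otherwise choose $X\in\mathcal L_2$ with $[E^\dagger,X]=E$, and write $Xe_m=x_me_{m+2}$. The commutation relation telescopes to
$$\sqrt{w_mw_{m+1}}\;x_m=w_0+\dots+w_m .\tag{6}$$
If $E=K_+$, this gives
$$x_m^2=\frac{(m+1)(m+2)(m+3k)^2}{9(m+2k)(m+2k+1)} .\tag{7}$$
By (3), $x_m^2$ is given for even $m$ by a polynomial of degree at most two that vanishes at $-2$. For odd $m$ it is given by one that vanishes at $-1$. The rational function (7) must equal both polynomials, so it is a constant times $(m+1)(m+2)$. Then $(m+3k)^2$ is proportional to $(m+2k)(m+2k+1)$, which has distinct roots. This is a contradiction.

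So $E=a^\dagger$, and (6) gives $X=\frac12a^{\dagger2}$. The argument for (5) shows that $\operatorname{ad}a$ is injective on weighted shifts by $3$. A nonzero $\mathcal L_3$ would therefore contain $a^{\dagger3}$. But
$$[a^3,a^{\dagger3}]=9N^2+9N+6\notin\mathfrak h .$$
Hence $\mathcal L_j=0$ for $j\ge3$, and the system is in class (B). $\square$

### C. Controllability for the Compact Case

In this subsection, all root vectors are compact and the system is outside (R) and (T).

By Lemma III.6, the coroot depends only on the root, and we write it $\alpha^\vee$. If $\lambda(\alpha^\vee)<0$, no nonzero element of $\mathcal L_\alpha$ kills $e_\lambda$. So $\dim\mathcal L_\alpha=1$.

For a finite set of roots $\Gamma=-\Gamma$, let $\mathfrak g_\Gamma$ be the Lie algebra generated by the $\mathcal L_\alpha$, $\alpha\in\Gamma$. The next lemma is related to Neeb's local finiteness theorem [14]. Here it has a short direct proof.

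**Lemma III.11.** *The algebra $\mathfrak g_\Gamma$ is finite dimensional and semisimple. The complex span $\mathfrak h_\Gamma$ of the $\alpha^\vee$, $\alpha\in\Gamma$, is a Cartan subalgebra. Restriction to $\mathfrak h_\Gamma$ is injective on $\operatorname{span}\Gamma$.*

*Proof:* First, every coroot $\alpha^\vee$ is bounded on $P$. Otherwise Lemmas III.5 and III.8 put $P$ on one line parallel to $\alpha$. The reflection in $\alpha$ reverses that line and produces negative heights.

The algebra $\mathfrak g_\Gamma$ is spanned by the generators and by brackets $[X,Z]$, with $X$ a generator and $Z$ in some $\mathcal L_\beta$. Hence $\mathfrak g_\Gamma\cap\mathcal L_0=\mathfrak h_\Gamma$. Since $\mathfrak g_\Gamma$ is closed under adjoints, $\mathfrak h_\Gamma$ contains the coroot of each of its roots $\beta$.

Such a $\beta$ is a difference of weights, so the integers $\beta(\alpha^\vee)$, $\alpha\in\Gamma$, are bounded. Two roots of $\mathfrak g_\Gamma$ with the same integers satisfy the hypothesis of Lemma III.6 and coincide. So $\mathfrak g_\Gamma$ is finite dimensional.

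Root vectors are nilpotent. By the Poincaré–Birkhoff–Witt theorem, each $e_m$ generates a finite dimensional $\mathfrak g_\Gamma$-module. A finite sum of these modules is faithful, and on it $\mathfrak g_\Gamma$ is a matrix Lie algebra closed under adjoints. It is therefore reductive. It is generated by copies of $sl(2,\mathbb C)$, so it is semisimple.

Since $\beta(\beta^\vee)=2$, the diagonal subalgebra $\mathfrak h_\Gamma$ is its own centralizer, hence a Cartan subalgebra. Every $D\in\mathfrak h$ acts on $\mathfrak g_\Gamma$ as a derivation killing $\mathfrak h_\Gamma$. Derivations are inner, so $D$ acts as an element of $\mathfrak h_\Gamma$. This gives the last claim. $\square$

We use two classification theorems.

*Infinite root systems* [15, Thm. 8.4]. An infinite irreducible reduced root system that meets each finite dimensional subspace in a finite set is one of the following, for an infinite set $J$ and indices $i\ne j$ in $J$:
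$$A_J=\{\xi_i-\xi_j\},\quad D_J=\{\pm\xi_i\pm\xi_j\},\quad B_J=D_J\cup\{\pm\xi_j\},\quad C_J=D_J\cup\{\pm2\xi_j\}.$$

*Modules with simple weights* [16, Thm. 4.6.3]. For a classical simple Lie algebra of rank at least four, the nontrivial finite dimensional irreducible modules with one dimensional weight spaces are as follows.

- Type $A$: exterior powers of the standard module, and symmetric powers of it or of its dual.
- Types $B$, $C$, $D$: the standard module.
- Types $B$, $D$: also the spin and half-spin modules, respectively.

Bounded weight modules in infinite rank are classified in [17], but the finite list suffices here.

**Theorem III.12.** *A system outside classes* (R) *and* (T) *whose root vectors are all compact is controllable or is in class* (F).

*Proof:* By Lemma III.11, $\Delta$ is a directed union of finite reduced root systems. Those lying in a fixed finite dimensional subspace have bounded rank, hence bounded size. So $\Delta$ meets that subspace in a finite set. It is irreducible by Lemma III.7, and infinite because $e_0$ generates $V$. Thus it is $A_J$, $B_J$, $C_J$ or $D_J$.

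Let $\Gamma$ consist of the roots supported on a finite subset of $J$ with at least five elements. Root vectors of negative height kill $e_0$, so the $\mathfrak g_\Gamma$-module generated by $e_0$ is irreducible with extreme weight $\varepsilon_0$. Its weight spaces are one dimensional, by the last claim of Lemma III.11. These modules exhaust $V$.

Pairing $\varepsilon_0$ with the coroots defines coordinates $(l_j)_{j\in J}$, up to a common constant in type $A$. On every large finite subset of $J$, they form an extreme weight from the list above. There are four possibilities.

*(a) Standard module of type $B$, $C$ or $D$.* One $l_j$ is $\pm1$ and the others vanish. Then $P$ is centrally symmetric, and so is its set of heights. But $\mathbb N_0$ is not.

*(b) Symmetric power.* The type is $A$, one coordinate is $l_*=\pm p$ with $p\ge2$, and the others vanish. The weights are $\varepsilon_0$ plus sums of at most $p$ roots $\pm(\xi_j-\xi_*)$, with a fixed sign and with repetitions allowed. Lemma A(i) in the Appendix excludes this.

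*(c) Exterior power.* The type is $A$, and $(l_j)$ is the indicator of a nonempty proper subset $J_-$, with complement $J_+$. The weights are
$$\varepsilon_0+\sum_{i\in F}\xi_i-\sum_{j\in G}\xi_j,\qquad F\subset J_+,\quad G\subset J_-,\quad |F|=|G|<\infty .$$
Write $\operatorname{ht}(\xi_i-\xi_j)=p_i+q_j\ge1$, with distinct integers $p_i$ and distinct integers $q_j$. Normalize so that $\min q_j=0$. Then $\min p_i=1$, because $1$ is a height.

By Lemma A(ii), $J_+$ or $J_-$ has one element. So $V$ is the standard module of type $A$ or its dual, and $\mathcal L$ contains every off-diagonal matrix unit. By Lemma III.4, $\mathcal G$ contains $SU(n)\oplus I$ for every $n$. The union of these groups is strongly dense in $U(\mathcal H)$, so the system is controllable.

*(d) Spin or half-spin module.* After changing signs of the $\xi_j$, all $l_j=-\frac12$. The weights are $\varepsilon_0+\sum_{j\in F}\xi_j$, where $F$ is any finite set in type $B$ and any finite set of even size in type $D$.

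By Lemma A(iii) and (iv), we may label the coordinates so that $\operatorname{ht}\xi_j=2^j$ for $j\ge0$. In type $D$ there is one more coordinate $\xi_*$, of height $0$. The roots of positive height have the following simple roots, to which we assign model operators:
$$
\xi_{j+1}-\xi_j\mapsto c_{j+1}^\dagger c_j,\qquad
\xi_0\mapsto c_0^\dagger\ \ (\text{type }B),\qquad
\xi_0\pm\xi_*\mapsto\tfrac12c_0^\dagger(I\pm\Pi)\ \ (\text{type }D).
$$
These operators and their adjoints are the Chevalley generators in the Fock model of the spin or half-spin module. In type $D$, the occupation of the extra mode is $\frac12(I-\Pi)$.

Normalize the simple root vectors of $\mathcal L$ by $[X,X^\dagger]=\alpha^\vee$. For each initial segment of the Dynkin diagram, the two sets of generators define irreducible modules with the same lowest weight. There is a unique isomorphism between these modules that fixes $e_0$. It is isometric, because the invariant inner product is unique up to scale.

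By uniqueness, these isomorphisms fit together on $V$. The resulting map preserves heights, so it is a change of phases. After this change, every root vector is a combination of the operators listed in (F). The description of the weights shows that each element of $\mathfrak h$ is a combination of $I$, $\Pi$ and the $c_j^\dagger c_j$. By Lemma III.2, the system is in class (F). $\square$

### D. The Necessary and Sufficient Condition

To show that the exceptions are uncontrollable, we use conservation laws on several copies of the system, as was done in finite dimension in [8]. The operator $\Lambda$ below is a version of Bravyi's test for fermionic Gaussian states [18].

**Theorem III.13.** *An exceptional system is not state controllable.*

*Proof:* Write $X^{(q)}$ for the sum of $X$ acting on each factor of $V^{\otimes q}$. Decompose each $H_l$ into weighted shifts, one for each diagonal. Let $\mathcal C\subset\operatorname{Sym}^qV$ be the smallest subspace that contains $e_0^{\otimes q}$ and is invariant under $X^{(q)}$ for all these shifts $X$.

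The space $\mathcal C$ is graded by the total level, with finite dimensional pieces. So the orthogonal projection $Q$ onto its closure preserves $V^{\otimes q}$. The family of shifts is closed under adjoints, so $Q$ commutes with each $X^{(q)}$. Summing over the shifts, $Q$ commutes with $H(u)^{(q)}$ on $V^{\otimes q}$.

This domain is a core for the generator of $(e^{-itH(u)})^{\otimes q}$ [19, Thm. VIII.33]. Hence $\psi^{\otimes q}\in\overline{\mathcal C}$ for all $\psi\in\mathcal Ge_0$. State controllability would force $\mathcal C=\operatorname{Sym}^qV$. This fails in each class.

(R) Take $q=1$.

(T) Take $q=2$. Exchanging the first tensor factors of the two copies fixes $\mathcal C$ pointwise. It does not fix $\psi\otimes\psi$ when $\psi\in V$ is entangled.

(S) Take $q=2$. At total level $2$, the space $\mathcal C$ lies in the span of $(K_+^{(2)})^2e_0^{\otimes2}$. There $\operatorname{Sym}^2V$ has dimension two.

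(B) Take $q=3$. At total level $3$, the commuting raising operators $(a^\dagger)^{(3)}$ and $(a^{\dagger2})^{(3)}$ produce at most two independent vectors from $e_0^{\otimes3}$. There $\operatorname{Sym}^3V$ has dimension three.

(F) Take $q=2$ and define, on $V\otimes V$,
$$\Lambda=\Pi\otimes\Pi-I\otimes I+2\sum_j(c_j\otimes c_j^\dagger+c_j^\dagger\otimes c_j).$$
The anticommutation relations give $\Lambda X^{(2)}=-X^{(2)}\Lambda$ for $X=\Pi,c_j,c_j^\dagger$. The other operators in (F) are combinations of $I$ and commutators of these. Since $\Lambda(e_0\otimes e_0)=0$, we get $\mathcal C\subset\ker\Lambda$. However, the coefficient of $e_0\otimes e_7$ in $\Lambda(e_0\otimes e_7+e_7\otimes e_0)$ is $-2$. $\square$

Theorems III.10, III.12 and III.13 together give the main result.

**Theorem III.14.** *Under assumptions 1–3, the following are equivalent:*

1. *system (1) is controllable;*
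2. *system (1) is state controllable;*
3. *system (1) is in none of the classes* (R), (T), (S), (B), (F).

**Table I.** The uncontrollable systems of the form (1).

| Class | Structure | Can all neighbouring levels be coupled? |
|---|---|---|
| (R) | Direct sum | No |
| (T) | Two noninteracting subsystems | No |
| (S) | Discrete series of $SU(1,1)$ | Yes |
| (B) | One quadratic boson | Yes |
| (F) | Free fermions on the binary digits | No |

The last column is justified in the next section.

**Remark:** In the proof that a nonexceptional system is controllable, assumption 3 was used only to obtain $e^{itH(u)}\in\mathcal G$ in Lemma III.2. This also holds when $H(u)$ is a self-adjoint extension with an orthonormal basis of eigenvectors. Indeed, the closure of $\{e^{-itH(u)}:t\ge0\}$ is then a closed subsemigroup of a compact group.

## IV. Relation to Systems on $SU(1,1)$

The example of [6] couples every level to the next one. Among systems with this property, the list of exceptions is shorter.

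**Theorem IV.1.** *Under assumptions 1–3, suppose that for every $m$ some $H_l$ has $\langle e_{m+1},H_le_m\rangle\ne0$. Then system (1) is controllable if and only if it is in neither* (S) *nor* (B).

*Proof:* Class (R) is clearly impossible. In class (F), levels $3$ and $4$ are not coupled, because they differ in three binary digits.

In class (T), we may assume $1\in A$. Let $q\ge2$ be the least positive element of $B$. Then $q-1\in A$. The vectors $e_{q-1}\otimes e_0$ and $e_0\otimes e_q$ differ in both factors, so levels $q-1$ and $q$ are not coupled. Now apply Theorem III.14. $\square$

For a single tridiagonal coupling, assumption 3 can be dropped.

**Theorem IV.2.** *Let $r=1$, and let $\mathcal U$ contain $0$ and a nonzero value. Let $H_1$ be Hermitian and tridiagonal, with diagonal entries $d_m$ and with $b_m=\langle e_{m+1},H_1e_m\rangle\ne0$ for all $m$. Fix any self-adjoint extension of each $H(u)$. Then system (1) is uncontrollable if and only if $d_m$ is affine in $m$ and*
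$$|b_m|^2=(m+1)(\sigma+\tau m)\quad\text{for all }m\tag{8}$$
*for some $\sigma>0$ and $\tau\ge0$.*

*Proof:* These conditions describe exactly the matrices of the given form that lie in (S) or (B). When they hold, Carleman's test gives assumption 3, and Theorem III.13 applies.

When they fail, the system is not exceptional, by the proof of Theorem IV.1. Each $H(u)$ is essentially self-adjoint or has discrete spectrum. The Remark gives controllability. $\square$

The next result says that the $SU(1,1)$ symmetry cannot be enlarged by another Hamiltonian without giving full control.

**Theorem IV.3.** *Under assumptions 1–3, the system with Hamiltonian $K_z+u_1K_x+u_2H_2$ in $\mathscr D^+(k)$ is controllable if and only if $H_2\notin\operatorname{span}_{\mathbb R}\{I,K_x,K_y,K_z\}$.*

*Proof:* If $H_2$ lies in this span, the system is in (S). Conversely, by Theorem IV.1, an uncontrollable system is brought into (S) or (B) by a diagonal unitary $W$. The moduli of the entries of $K_x$ exclude (B) and determine $k$. So $WK_+W^\dagger$ is a scalar multiple of $K_+$, and $W$ is a phase times $e^{i\phi N}$. Such a $W$ preserves the span, which must therefore contain $H_2$. $\square$

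## V. Examples

**Example 1:** The system $K_z+uK_x$ of [6] satisfies (8). If the modulus of a single coupling $b_m$ is changed to any other nonzero value, (8) fails. Every unitary operator can then be approximated strongly, up to phase, with arbitrarily weak controls.

The matrices displayed in Example 1 of [6] have entries $(m+1)\sqrt{m+2k}$, evidently a misprint for $\sqrt{(m+1)(m+2k)}$. Taken literally, they define a controllable system, for any choice of self-adjoint extensions.

**Example 2:** Let $d_m=0$ and $b_m=1$. No truncation of this ladder to $n>2$ levels is completely controllable [7, Thm. 5], yet the infinite ladder is controllable by Theorem IV.2. For $b_m=\sqrt{m+1}$ the situation is reversed: the truncations are controllable [7, Example 7], and the infinite ladder is not. So truncation can mislead in both directions.

**Example 3:** Take the bounded coupling
$$H_1=\sum_{j\ge0}2^{-j}(c_j+c_j^\dagger).$$
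It is in class (F), so the system is uncontrollable. It connects all levels and is not a band matrix, so it is outside (R), (S) and (B).

Suppose it were in (T). By connectedness, $e_0$ would be coupled to some nonzero $p\in A$ and some nonzero $q\in B$. These must be distinct powers of two. In class (T), the product of the matrix entries around the cycle $0,p,p+q,q,0$ is nonnegative, and this product does not depend on the phases of the basis. For $H_1$ it is negative. Hence class (F) cannot be omitted from Theorem III.14.

## VI. Conclusion

Under the domain assumptions of Section II, we have classified the uncontrollable quantum systems whose drift has the simple spectrum $0,1,2,\dots$. Apart from direct sums and noninteracting tensor products, there are three mechanisms: the discrete series of $SU(1,1)$, one quadratic boson, and free fermions with energies $1,2,4,\dots$. Every other system is approximately controllable at the level of propagators.

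For a single tridiagonal coupling joining all neighbouring levels, $SU(1,1)$ and the linearly forced oscillator are the only exceptions. The proofs give no estimate of the control time, and they use both the simplicity of the levels and the existence of a lowest one.

## Appendix

The following lemma was used in Theorem III.12. For a fixed number of summands, stronger nonexistence results are proved in [20].

**Lemma A.** *In each case below, suppose that the sums described take every value in $\mathbb N_0$ exactly once and take no other values. The empty sum is $0$.*

*(i) If they are the sums of at most $p$ elements, with repetition, of a set of positive integers, then $p=1$.*

*(ii) Let $A,B$ be sets of integers with $\min A=1$ and $\min B=0$. If they are the sums $\sum F+\sum G$, over finite $F\subset A$ and $G\subset B$ with $|F|=|G|$, then $|A|=1$ or $|B|=1$.*

*(iii) If they are the finite subset sums of a real family, then the family is $1,2,4,\dots$.*

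*(iv) If they are the sums over finite subsets of even size of an infinite real family, then the family is $0,1,2,4,\dots$.*

*Proof:* (i) Suppose $p\ge2$. The set contains $1$, which produces $0,\dots,p$. The next element must be $p+1$. These two elements produce every number up to $2p$, but not $2p+1$. So $2p+1$ is an element. Then $(2p+1)+1=(p+1)+(p+1)$ is a repeated sum.

(ii) Suppose that both sets have at least two elements. Take finite subsets $A'\ni1$ and $B'\ni0$, and let $x$ be the least nonnegative integer they do not produce.

A further element $p\in A$ gives the new sum $p+0$, so $p\ge x$. A further element $q\in B$ gives the new sum $1+q$, so $q\ge x-1$. Since $x$ must be produced using a further element,
$$x\in A\setminus A'\quad\text{or}\quad x-1\in B\setminus B'.\tag{9}$$

Start with $A'=\{1\}$ and $B'=\{0\}$. By the symmetry $(A,B)\mapsto(B+1,A-1)$, we may assume $2\in A$. Next, $3\in A$ or $2\in B$. The first is impossible, since $3+q=1+2+0+q$ for any nonzero $q\in B$. So $\{1,2\}\subset A$ and $\{0,2\}\subset B$.

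From now on, either choice in (9) creates the sums $x+2$ and $x+4$. The second choice also creates $x+1$. None of the created sums may be present already. This leaves only the following cases.

| Row | $A'$ | $B'$ | Sums produced | $x$ | Continuation |
|---|---|---|---|---|---|
| 1 | 1, 2 | 0, 2 | 0–5 | 6 | Row 2 or 3 |
| 2 | 1, 2, 6 | 0, 2 | 0–6, 8, 9, 10 | 7 | None: $x+2$ is present |
| 3 | 1, 2 | 0, 2, 5 | 0–8, 10 | 9 | Row 4 only: $x+1$ is present |
| 4 | 1, 2, 9 | 0, 2, 5 | 0–19 | 20 | Row 5 or 6 |
| 5 | 1, 2, 9, 20 | 0, 2, 5 | 0–20, 22, 23, … | 21 | None: $x+2$ is present |
| 6 | 1, 2, 9 | 0, 2, 5, 19 | 0–22, 24, 27, … | 23 | None: $x+4$ is present |

Every branch ends, which contradicts (9).

(iii) The members are distinct positive integers. If the smallest $n$ of them are $1,\dots,2^{n-1}$, they produce $0,\dots,2^n-1$. The next one must then be $2^n$.

(iv) The sums of pairs are distinct positive integers. So the members $y_j$ are distinct, differ by integers, and have a least element $y_*$. For $j\neq *$ put $z_j=y_j+y_*$, and put $t=-2y_*$. The $z_j$ are distinct positive integers, and the sums in question are
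$$\sum_{j\in F}z_j+\lfloor|F|/2\rfloor\,t,\qquad F\text{ finite},\quad *\notin F .$$
A sum of an odd number of distinct members is at least $y_*$. Hence every displayed sum that involves $z_j$ is at least $z_j$.

It follows that $1$ and $2$ are among the $z_j$. The number $3$ is not, since $3+z+t=1+2+z+t$ for any further $z$ among them. So the sum $3$ must be $1+2+t$, and $t=0$. Thus $y_*=0$, and (iii) applies to the remaining members. $\square$
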